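# BLOW-UP AND A PARITY LAW FOR NASH EQUILIBRIA OF ELLIPTIC CONTROL PROBLEMS WITH COST-FREE CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash equilibria of $N$ players who steer one Poisson equation towards different targets are investigated when the control bounds are multiplied by a large factor $M$. The domain is planar, the data are smooth, the controls are free of cost, and each player controls and observes the whole domain. For equal symmetric bounds and generic targets, the equilibrium value of every objective is shown to be $(K+o(1))M^{1/3}$ if $N$ is odd and $K\log M+O(1)$ if $N$ is even. The coefficient $K$ is computed explicitly, and for each $N\ge3$ it is positive on a nonempty open set of targets. For arbitrary constant bounds with zero in their interior and generic targets, the objectives are bounded or grow at one of these two rates. They are bounded for all targets if and only if one player can cancel every joint action of the others.

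**Key Words:** Nash equilibrium, elliptic optimal control, control constraints, median, Fuller's problem, conical singularity.

**Mathematics Subject Classification (2020):** 49K20, 49N70, 35J35, 91A10.

## 1 Introduction

In a control problem with one objective, wider control bounds can only improve the optimal value. With competing objectives this is no longer clear, because the additional authority is also available to the opponents.

Building on work of Ramos et al. [11], Borzì and Kanzow [3] formulated a game in which two players with tracking objectives and box constraints act on a Poisson equation. They proved existence and uniqueness of the equilibrium for disjoint control regions and positive control costs. Their last experiment sets these costs to zero, which lies outside their theory, and they propose the study of more than two objectives. Without control costs, only the bounds restrain the players. We ask what becomes of the equilibrium of $N$ such players when the bounds are multiplied by $M\to\infty$.

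We answer this question for smooth planar problems in which everybody controls and observes the whole domain. For equal symmetric bounds and generic targets, the answer depends on the parity of $N$. If $N$ is odd, the state can concentrate along curves, and all objectives then grow like $M^{1/3}$. If $N$ is even, it can only develop isolated poles, and the growth is then logarithmic. We determine both leading coefficients. In either case, every player is eventually worse off than if nobody acted at all. For unequal constant bounds, we classify the generic growth rates and characterize the games in which blow-up never occurs.

The literature on games with PDE constraints concentrates on existence, uniqueness, and algorithms; see [7, 8, 9]. We are not aware of earlier results on the limit considered here. The closest ones concern average voting games, whose equilibrium outcome is a generalized median of the ideal points [12, 14], and vector versions that split into scalar games [10]. There, wide bounds leave the outcome within the range of the targets. In our problem the median is taken of the *potentials* of the targets, and the state is recovered by differentiating twice. This is the source of the blow-up.

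Several of our tools have a history. The reduction of the game to one convex problem is known; see [7] and [9, Section 2.1]. The layer profile for odd $N$ comes from Fuller's chattering trajectory [6, 15]. The logarithmic energy for even $N$, with an obstacle problem on the circle determining its coefficient, has an analogue for conical elastic sheets [4, 5]. The proof of Theorem 3.4 is an energy argument in the spirit of [2].

Section 2 describes the game, and Section 3 relates its equilibria to the median. Odd and even numbers of players are treated in Sections 4 and 5, and unequal bounds in Section 6. An explicit example follows in Section 7, and Section 8 concludes.

## 2 Elliptic Games with a Common Control Region

This section introduces the game and the geometric notions used in its analysis. Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^\infty$ boundary, and let $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$. Given $N\ge2$, targets $z_j\in C^\infty(\bar\Omega)$, and constants $l_j<0<r_j$, player $j$ solves

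$$
\begin{cases}
\min_{u_j} & J_j=\frac12\|y-z_j\|^2+\frac{\nu_j}{2}\|u_j\|^2\\
\text{s.t.} & -\Delta y=u_1+\dots+u_N\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\
& Ml_j\le u_j\le Mr_j .
\end{cases}\tag{1}
$$

A Nash equilibrium is an admissible tuple $(u_1,\dots,u_N)$ that solves these $N$ problems simultaneously. Except in Remark 6.4, we take $\nu_j=0$. We speak of *equal bounds* if $r_j=-l_j=1$ for all $j$. Throughout, $M$ is large and $C$ denotes constants independent of $M$.

Let $X:=H^2(\Omega)\cap H_0^1(\Omega)$ and $S:=(-\Delta)^{-1}:L^2(\Omega)\to X$. A smooth source $f$ in (1) could be removed by subtracting $Sf$ from the state and the targets. We define

$$\psi_j:=Sz_j,\qquad \rho:=S1,\qquad \chi_j:=\psi_j/\rho,$$

and call $\psi_j$ the *potential* of player $j$. By Hopf's lemma, $\chi_j\in C^\infty(\bar\Omega)$.

**Assumption 2.1** *For all distinct players $j_0,\dots,j_k$ with $k\ge1$, zero is a regular value of $(\chi_{j_1}-\chi_{j_0},\dots,\chi_{j_k}-\chi_{j_0})$, both as a map on $\Omega$ and as a map on $\partial\Omega$.*

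Under this assumption, the sets $\{\chi_i=\chi_j\}$ are compact smooth curves transversal to $\partial\Omega$. Three of the $\chi_j$ coincide only at finitely many *triple points*. These lie in $\Omega$, and there the gradients of the three potentials span a nondegenerate triangle. Four of the $\chi_j$ never coincide.

The assumption is generic. It is stable under small smooth perturbations. Moreover, adding a constant $c_j$ to $z_j$ adds $c_j$ to $\chi_j$, so by Sard's theorem any targets satisfy it after the addition of almost any constants.

Next, for $s\in\mathbb R^N$ and $t\in\mathbb R$, put

$$F(s,t):=\sum_j\max\{l_j(s_j-t),\,r_j(s_j-t)\},\qquad Q(s):=\operatorname*{argmin}_t F(s,t).$$

Let $d_j:=r_j-l_j$, $d(A):=\sum_{j\in A}d_j$, and $\tau:=-\sum_jl_j$. The right derivative of $F$ in $t$ is $\tau-d(\{j:s_j>t\})$. Hence

$$t\in Q(s)\iff d(\{j:s_j>t\})\le\tau\le d(\{j:s_j\ge t\}),\tag{2}$$

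and $Q(s)$ is the interval with end points

$$Q_-(s)=\max_{d(A)>\tau}\,\min_{j\in A}s_j,\qquad Q_+(s)=\max_{d(A)\ge\tau}\,\min_{j\in A}s_j.\tag{3}$$

For equal bounds, $Q(s)$ is the median of the $s_j$ if $N$ is odd, and the interval between the two middle values if $N$ is even. We write

$$I(x):=Q(\psi(x))=\rho(x)Q(\chi(x)),\qquad W(x,t):=F(\psi(x),t)-\min F(\psi(x),\cdot).$$

If $c_0$ is the smallest nonzero value of $|\tau-d(A)|$, then

$$c_0\operatorname{dist}(t,I(x))\le W(x,t)\le C\operatorname{dist}(t,I(x)).\tag{4}$$

A *selection* is a function $v$ with $v(x)\in I(x)$. Selections vanish on $\partial\Omega$. Since $I(x)$ is convex, they can be glued by partitions of unity.

**Definition 2.2** *Let Assumption 2.1 hold.*

*(a) A point of $\bar\Omega$ is called regular if a smooth selection exists near it.*

*(b) A point $a\in\Omega$ is called a crease point if two potentials $\psi_i,\psi_j$, and no others, share a certain value at $a$, and $I=\{\min(\psi_i,\psi_j)\}$ near $a$ or $I=\{\max(\psi_i,\psi_j)\}$ near $a$. The set of crease points is $\Sigma$, and $\beta:=|\nabla\psi_i-\nabla\psi_j|>0$ on $\Sigma$.*

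*(c) A triple point $a$, say of $\psi_1,\psi_2,\psi_3$, is called conical if there is a sign $\sigma_a\in\{\pm1\}$ such that*

$$\sigma_aI\subset\Big[\operatorname*{med}_{i\le3}\sigma_a\psi_i,\ \max_{i\le3}\sigma_a\psi_i\Big]\quad\text{near }a.\tag{5}$$

*The set of conical points is $\mathcal C$, and $T_a$ is the triangle with vertices $\sigma_a\nabla\psi_i(a)$, $i\le3$.*

## 3 Characterization of the Equilibrium State

In this section, we derive a variational principle for the equilibrium and draw first consequences. Assumption 2.1 is not needed. For $v\in X$, let

$$\mathcal E_M(v):=\tfrac12|\Delta v|^2+MW(\cdot,v),\qquad E_M(v):=\int_\Omega\mathcal E_M(v)\,dx.$$

This functional is continuous, strictly convex, and coercive. We denote its minimizer by $v_M$ and its minimum by $e(M)$. The following is a dual form of the reduction mentioned in the introduction.

**Proposition 3.1** *Problem (1) has a Nash equilibrium, and every equilibrium has the state $y_M=-\Delta v_M$.*

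**Proof.** Put $v:=Sy$. The objective $J_j$ is convex in $u_j$ with gradient $v-\psi_j$. Thus an admissible tuple is an equilibrium if and only if $u_j=Mr_j$ where $\psi_j>v$ and $u_j=Ml_j$ where $\psi_j<v$. Together with admissibility, this says that $-u_j\in\partial G_j(v)$ in $L^2(\Omega)$, where

$$G_j(v):=M\int_\Omega\max\{l_j(\psi_j-v),\,r_j(\psi_j-v)\}\,dx.$$

Let $G_0(v):=\frac12\|\Delta v\|^2$ on $X$ and $G_0:=+\infty$ elsewhere. The relation $v=S^2\sum_ju_j$ is equivalent to $\sum_ju_j\in\partial G_0(v)$. Hence $v$ belongs to an equilibrium exactly if $0\in\sum_{j=0}^N\partial G_j(v)$. Since $G_1,\dots,G_N$ are continuous, the sum rule applies, and the inclusion means that $v$ minimizes $E_M$. $\square$

The equilibrium values $J_j(M):=\frac12\|y_M-z_j\|^2$ are therefore well defined. We estimate them by means of two inequalities.

**Lemma 3.2** *For every $\lambda>0$,*

$$e(\lambda M)\le\lambda e(M)+\tfrac12(1-\lambda)\|y_M\|^2.\tag{6}$$

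*If $Y\in X$ and $u:=-\Delta Y$ satisfies $|u|\le c_0M$, then*

$$e(M)\ge\tfrac12\|y_M-Y\|^2+\int_\Omega\min_{t\in I(x)}u(x)t\,dx-\tfrac12\|Y\|^2.\tag{7}$$

**Proof.** The right-hand side of (6) is $E_{\lambda M}(v_M)$. For (7), write $\frac12\|y_M\|^2=\frac12\|y_M-Y\|^2+(u,v_M)-\frac12\|Y\|^2$. By (4), we have $uv_M+MW(x,v_M)\ge ut$ for the point $t\in I(x)$ nearest to $v_M(x)$. $\square$

Let $\eta_\varepsilon$ be a standard radial mollifier supported in the disc $B_\varepsilon(0)$.

**Lemma 3.3** *Let $\varepsilon=M^{-1/3}$. There are functions $v^0\in X$, bounded in $C^1(\bar\Omega)$ uniformly in $M$, and a Radon measure $\mu$ on $\mathbb R^2$, without atoms and independent of $M$, such that*

$$\int_{\Omega\cap B_\delta(a)}\mathcal E_M(v^0)\,dx\le C+C\varepsilon^{-1}\mu(B_{2\delta}(a))\qquad\text{for all }a\in\bar\Omega,\ \delta\ge\varepsilon.$$

*In particular, $e(M)\le CM^{1/3}$ and $J_j(M)\le CM^{1/3}$.*

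**Proof.** Extend the $\chi_j$ to functions in $C_c^\infty(\mathbb R^2)$ and put $\varphi:=Q_-(\chi)$. By (3), $\varphi$ is Lipschitz. It is also a difference of convex functions, because this class is closed under maxima and minima. Hence $\nabla\varphi\in BV$, and $\mu:=|D^2\varphi|$ is a Radon measure that does not charge points of the plane [1].

Let $v^0:=\rho\,(\varphi*\eta_\varepsilon)$. Since $\eta_\varepsilon$ is even, $\varphi*\eta_\varepsilon-\varphi$ is an average of second differences. Its $L^1$ norm on $B_\delta(a)$ is thus at most $C\varepsilon^2\mu(B_{2\delta}(a))$. As $\rho\varphi$ is a selection, this bounds the term $MW$.

Further, $|\Delta v^0|\le C+C|D^2\varphi*\eta_\varepsilon|$. The last convolution is bounded by $C/\varepsilon$ pointwise and by $\mu(B_{2\delta}(a))$ in $L^1(B_\delta(a))$, which bounds the other term. $\square$

The next result shows that a player whose potential is the median attains the target exactly, already for finite $M$.

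**Theorem 3.4** *Suppose that $I=\{\psi_j\}$ on an open set $U\subset\Omega$. Then, on each compact subset of $U$, we have $y_M=z_j$ for all sufficiently large $M$.*

**Proof.** Let $w:=v_M-\psi_j\in H^4(\Omega)$ and $u:=\sum_iu_i=\Delta^2v_M$. The proof of Proposition 3.1 gives $-u\in M\partial_tW(x,v_M)$, so $uw\le-c_0M|w|$ in $U$. Since $\Delta^2\psi_j$ is bounded, we obtain for large $M$

$$w\,\Delta^2w\le-\tfrac12c_0M|w|\quad\text{in }U.\tag{8}$$

Fix a disc $B_{2\delta}\Subset U$. Let $D_n$ be the concentric disc of radius $(1+2^{-n})\delta$, and put $A_n:=\int_{D_n}w^2dx$. Choose a cutoff $0\le\zeta\le1$, supported in $D_n$ and equal to one on $D_{n+1}$, with $|D^k\zeta|\le C2^{kn}$ for $k=1,2$. Write $P:=4^nA_n^{1/2}$ and $H:=\|\zeta^2\Delta w\|$.

Integration by parts gives $4^n\|\zeta\nabla w\|^2\le CP(H+P)$. Multiplying (8) by $\zeta^4$ and integrating by parts twice, we get

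$$H^2+\tfrac12c_0M\|\zeta^4w\|_{L^1}\le CH\big(2^n\|\zeta\nabla w\|+P\big).$$

Young's inequality now yields $\|\Delta(\zeta^4w)\|\le CP$ and $\|\zeta^4w\|_{L^1}\le CP^2/M$. We apply the planar Gagliardo–Nirenberg inequality $\|g\|^2\le C\|\Delta g\|^{2/3}\|g\|_{L^1}^{4/3}$ to $g=\zeta^4w$ and find

$$A_{n+1}\le CM^{-4/3}\,2^{20n/3}A_n^{5/3}.$$

By induction, $A_n\le2^{-10n}A_0$ provided that $A_0/M^2$ is small enough. This holds for large $M$ by Lemma 3.3. Hence $w=0$, and so $y_M=z_j$, on $B_\delta$. A finite covering completes the proof. $\square$

For equal bounds and odd $N$, the controls of the other players cancel wherever player $j$ is the only median player and $v_M=\psi_j$. There $u_j=-\Delta z_j$, so the equilibrium is not bang-bang for large $M$.

## 4 An Odd Number of Players

Here we compute the price paid along the curves where the median passes from one player to another. We first need a one-dimensional profile. Its second derivative is Fuller's trajectory [6, 15]. We include the construction because we need an additional inequality and the exact constant.

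Let $b:=(3+\sqrt{33})/2$, let $q=0.2421\ldots$ be the smaller solution of $q+1/q=b$, and set

$$\alpha:=\frac qb=0.05537\ldots,\qquad\gamma:=\frac{(1-q)\alpha}{b-1}=0.01244\ldots,\qquad\kappa:=\frac{4\alpha}{5(2\gamma)^{2/3}}\approx0.520.$$

**Lemma 4.1** *There is an even function $V\in C^{3,1}(\mathbb R)$ such that $w(t):=V(t)+|t|/2$ has compact support, $|V''''|\le1$, $V(t)\le|t|/2$, and*

$$\int_{\mathbb R}(V'')^2dt=\kappa,\qquad\int_{\mathbb R}|w|\,dt=\frac\kappa4,\qquad V''(0)=-\frac{5\kappa}4.$$

**Proof.** On $[-1,q]$, define

$$\omega(t):=\tfrac1{24}(t+1)(t-q)\big(t^2-(1-q)t+1-q+q^2-12\alpha\big).$$

The quadratic factor is positive, since its constant term $0.1519\ldots$ exceeds $(1-q)^2/4=0.1435\ldots$. Hence $-1<\omega<0$ on $(-1,q)$. Using $(b^2-12)(b-1)=24$, we find

$$\omega(t)=\tfrac1{24}t^4-\tfrac\alpha2t^2+\gamma t+\omega(0).$$

The identities $\alpha(1+q^2)=q^2$ and $\gamma(1+q^3)=\alpha q(1-q^2)$ then give $\omega^{(k)}(q)=-q^{4-k}\omega^{(k)}(-1)$ for $k=0,\dots,3$.

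Extend $\omega$ by the rule $\omega(2q+qt)=-q^4\omega(t)$ up to the point $2q/(1-q)$, and by zero beyond it. The extension is $C^{3,1}$ and satisfies $\omega''''=-\operatorname{sign}\omega$ a.e. Moreover, $\omega(t)\le2\gamma t$ for $t\ge0$, because $\omega\le0$ on $[0,q]$ and $\omega\le q^4<2\gamma q$ afterwards.

Put $L:=(2\gamma)^{-1/3}$, $w(t):=L^4\omega(|t|/L)$, and $V:=w-|t|/2$. Then $V'(0+)=V'''(0+)=0$, so $V\in C^{3,1}$. Also $V\le|t|/2$ and $V''(0)=-L^2\alpha=-5\kappa/4$. Finally, multiply $w''''=-\operatorname{sign}w$ by $w$ and by $tw'$, and integrate by parts on $(0,\infty)$. By symmetry, this gives

$$\int_{\mathbb R}(V'')^2+\int_{\mathbb R}|w|=-V''(0)=\frac32\int_{\mathbb R}(V'')^2-\int_{\mathbb R}|w|,$$

which determines the two integrals. $\square$

**Theorem 4.2** *Let $N$ be odd, let the bounds be equal, and let Assumption 2.1 hold. Then, for every player $j$,*

$$\lim_{M\to\infty}M^{-1/3}J_j(M)=\frac\kappa2\int_\Sigma\beta^{5/3}\,ds.$$

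*If $\Sigma=\emptyset$, one potential is the median throughout $\Omega$, and the $J_j(M)$ are bounded.*

**Proof.** We have $c_0=1$ and $I=\{\phi\}$, where $\phi$ is the median of the potentials. The set $\Sigma$ consists of the points of $\Omega$ at which exactly two potentials attain the median. Let $\mathcal P$ be the finite set consisting of the triple points and the points where some curve $\{\chi_i=\chi_j\}$ meets $\partial\Omega$. Then $\bar\Sigma\subset\Sigma\cup\mathcal P$, and $\phi$ is smooth on $\bar\Omega\setminus(\Sigma\cup\mathcal P)$.

If $\Sigma=\emptyset$, the median player is locally constant on the connected set $\Omega\setminus\mathcal P$. Then $\phi=\psi_i$ for one $i$, and $e(M)\le\frac12\|z_i\|^2$. This proves the last statement.

In general, let $\varepsilon:=M^{-1/3}$ and fix a small $\delta>0$. Below, $O$-terms may depend on $\delta$. Choose a smooth function $0\le\zeta\le1$ that vanishes near the closure of $B_\delta(\mathcal P)$ and equals one outside $B_{2\delta}(\mathcal P)$.

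Along $\Sigma$, the pair $\{i,j\}$ and the alternative between minimum and maximum are locally constant. Hence the compact set $\Sigma\setminus B_\delta(\mathcal P)$ has a neighborhood $U\Subset\Omega$, consisting of finitely many pieces with disjoint closures, such that on each closure

$$\phi=\tfrac12(\psi_i+\psi_j)-\tfrac\sigma2|g|,\qquad g:=\psi_i-\psi_j,\qquad\beta:=|\nabla g|>0,\qquad\sigma\in\{\pm1\},$$

and the other potentials differ from $\psi_i$ and $\psi_j$. On $U$, put $t:=g/(\varepsilon\beta^{4/3})$.

For small $\varepsilon$, the part of $\operatorname{supp}\zeta$ on which $t$ lies in a given bounded interval stays away from $\partial U$. For $G\in C_c(\mathbb R)$ and continuous $h$, the coarea formula gives

$$\varepsilon^{-1}\int_U\zeta h\,G(t)\,dx\longrightarrow\int_\Sigma\zeta h\,\beta^{1/3}ds\int_{\mathbb R}G\,dt.\tag{9}$$

*Upper bound.* On $\operatorname{supp}\zeta$, define $v^1:=\phi$ outside $U$ and

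$$v^1:=\phi+\sigma\varepsilon\beta^{4/3}w(t)=\tfrac12(\psi_i+\psi_j)+\sigma\varepsilon\beta^{4/3}V(t)\quad\text{in }U.$$

This function is $C^2$ and bounded in $C^1$. In $U$ it satisfies $\Delta v^1=\sigma\varepsilon^{-1}\beta^{2/3}V''(t)+O(1)$. Since $V\le|t|/2$, no potential lies strictly between $\phi$ and $v^1$ for small $\varepsilon$, and therefore $W(x,v^1)=|v^1-\phi|$. Consequently,

$$\int_\Omega\zeta\,\mathcal E_M(v^1)\,dx=\varepsilon^{-2}\int_U\zeta\beta^{4/3}\big(\tfrac12V''(t)^2+|w(t)|\big)dx+O(1).$$

Take $v:=\zeta v^1+(1-\zeta)v^0\in X$, with $v^0$ from Lemma 3.3. Then $\Delta v=\zeta\Delta v^1+(1-\zeta)\Delta v^0+O(1)$, so convexity gives

$$e(M)\le\int_\Omega\zeta\,\mathcal E_M(v^1)\,dx+\int_\Omega(1-\zeta)\,\mathcal E_M(v^0)\,dx+O(\varepsilon^{-1/2}).$$

By (9) and Lemmas 3.3 and 4.1,

$$\limsup_{M\to\infty}\varepsilon\,e(M)\le\frac{3\kappa}4\int_\Sigma\beta^{5/3}ds+C\sum_{a\in\mathcal P}\mu(B_{4\delta}(a)),$$

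with $C$ independent of $\delta$. The sum tends to zero with $\delta$.

*Lower bound.* For $0<\lambda<c_0$, let

$$Y:=-\lambda\sigma\zeta\,\varepsilon^{-1}\beta^{2/3}V''(t)\ \text{ in }U,\qquad Y:=0\ \text{ elsewhere}.\tag{10}$$

Then $Y\in C_c^{1,1}(\Omega)$. On its support, $|\nabla t|^2=\varepsilon^{-2}\beta^{-2/3}+O(\varepsilon^{-1})$ and $\Delta t=O(\varepsilon^{-1})$. Hence $|\Delta Y|\le\lambda\varepsilon^{-3}+O(\varepsilon^{-2})\le c_0M$.

In $U$, the distribution $-\Delta\phi$ is the line measure $\sigma\beta\,ds$ on $\Sigma$ plus a bounded function. Since $\|Y\|_{L^1}=O(1)$, it follows that $(-\Delta Y,\phi)=\int_\Sigma\sigma\beta Y\,ds+O(1)$. From (7) and (9) we obtain

$$\liminf_{M\to\infty}\varepsilon\,e(M)\ge\kappa\int_\Sigma\Big(\frac54\lambda\zeta-\frac12\lambda^2\zeta^2\Big)\beta^{5/3}ds.\tag{11}$$

Letting $\lambda\to1$ and $\delta\to0$, we conclude that $M^{-1/3}e(M)\to e_*:=\frac{3\kappa}4\int_\Sigma\beta^{5/3}ds$.

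Finally, (6) shows that every accumulation point $\ell$ of $\frac12M^{-1/3}\|y_M\|^2$ satisfies $(\lambda^{1/3}-\lambda)e_*\le(1-\lambda)\ell$ for all $\lambda>0$. Letting $\lambda\to1$ from both sides gives $\ell=\frac23e_*$. Since $J_j(M)=\frac12\|y_M\|^2+O(M^{1/6})$, the theorem follows. $\square$

## 5 An Even Number of Players

For even $N$ and equal bounds, the median interval leaves room to avoid all creases. The only obstructions are the conical points, where the interval closes along three curves. The best way to pass through them is given by a convex body inscribed in a triangle.

Let $T$ be a nondegenerate triangle with area $|T|$ and vertices $g_1,g_2,g_3$, and let $n(\vartheta):=(\cos\vartheta,\sin\vartheta)$. We translate $T$ so that its Steiner point is the origin. This means that its support function $h(\vartheta):=\max_ig_i\cdot n(\vartheta)$ is orthogonal to $\cos\vartheta$ and $\sin\vartheta$. The Steiner point is interior to $T$ [13], so $h>0$. Define

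$$R(\vartheta):=\frac{2|T|\,h(\vartheta)}{\int_0^{2\pi}h^2\,d\vartheta},\qquad\Lambda(T):=\int_0^{2\pi}R^2\,d\vartheta=\frac{4|T|^2}{\int_0^{2\pi}h^2\,d\vartheta}.$$

**Lemma 5.1** *There is a function $k\in C^{2,1}_{\rm loc}(\mathbb R^2\setminus\{0\})$, positively homogeneous of degree one, such that for $x=|x|\,n(\vartheta)\ne0$,*

$$\Delta k(x)=R(\vartheta)/|x|,\qquad\operatorname{med}_i\,g_i\cdot x\le k(x)\le\max_i\,g_i\cdot x.$$

**Proof.** Let the sides of $T$ have lengths $L_i$ and outer normals $n(\vartheta_i)$. Then

$$h''+h=\sum_iL_i\delta_{\vartheta_i},\qquad\sum_iL_in(\vartheta_i)=0,\qquad\sum_iL_ih(\vartheta_i)=2|T|.\tag{12}$$

Since $R$ is Lipschitz and orthogonal to $\cos$ and $\sin$, the equation $p''+p=R$ has a periodic $C^{2,1}$ solution. It satisfies $\sum_iL_ip(\vartheta_i)=\int hR\,d\vartheta=2|T|$. By (12), the vector $(h(\vartheta_i)-p(\vartheta_i))_i$ therefore has the form $(c\cdot n(\vartheta_i))_i$ with $c\in\mathbb R^2$. Adding $c\cdot n$ to $p$, we achieve $p(\vartheta_i)=h(\vartheta_i)$ for $i=1,2,3$.

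Put $k(x):=|x|p(\vartheta)$, so that $\Delta k=R/|x|$. As $p''+p>0$, the function $k$ is the support function of a convex body. By the three equalities, this body lies in $T$ and touches every side. The inclusion gives the upper bound. If $g_1\cdot x\ge g_2\cdot x\ge g_3\cdot x$, the contact point on the side $[g_1,g_2]$ gives $k(x)\ge g_2\cdot x$. $\square$

For $a\in\mathcal C$, let $R_a$ be the function belonging to $T_a$, and let $\vartheta_a$ be the polar angle of $x-a$.

**Theorem 5.2** *Let $N$ be even, let the bounds be equal, and let Assumption 2.1 hold. Then, for every player $j$,*

$$J_j(M)=\frac16\sum_{a\in\mathcal C}\Lambda(T_a)\,\log M+O(1).$$

*Moreover, $y_M-Y_M^*$ is bounded in $L^2(\Omega)$, where*

$$Y_M^*(x):=-\sum_{a\in\mathcal C}\frac{\sigma_aR_a(\vartheta_a)}{\max\{|x-a|,M^{-1/3}\}}.$$

**Proof.** We first classify the points $a\in\bar\Omega$. If $Q(\chi(a))$ has an interior point $t$, then $t\rho$ is a selection near $a$. Otherwise, the two middle values of the $\chi_j(a)$ coincide. If no third player shares this value, either of the two potentials is a selection near $a$. If a third player does, then $a$ is conical and (5) holds with equality. Thus all points outside $\mathcal C$ are regular.

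Let $\varepsilon:=KM^{-1/3}$, where the constant $K$ is fixed below. We describe the constructions near a conical point for $a=0$ and $\sigma_a=1$. For $\sigma_a=-1$, all signs are reversed.

*Upper bound.* Let $g_i$ be the vertices of the translated triangle $T_a$. They are affinely independent, so the equations

$$\psi_i(x)=\psi_0(x)+g_i\cdot\xi(x),\qquad i=1,2,3,\tag{13}$$

define a smooth function $\psi_0$ and a smooth map $\xi$ with $\xi(x)=x+O(|x|^2)$. By Lemma 5.1, $\psi_0+k(\xi)$ is a selection near $0$. Since $|D^mk(x)|\le C|x|^{1-m}$ a.e. for $m\le3$, its Laplacian is $R_a/|x|+O(1)$.

A partition of unity now gives a global selection that has this form near each conical point and is $C^2$ elsewhere. We modify it in $B_\varepsilon(a)$ by multiplying $k(\xi)$ with a cutoff of scale $\varepsilon$ that vanishes on $B_{\varepsilon/2}(a)$. Call the result $\tilde v\in X$. In these discs, the modification is $O(\varepsilon)$ and $\Delta\tilde v=O(1/\varepsilon)$. Since $M\varepsilon^3$ is constant and $1/|x|$ is integrable, we obtain

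$$e(M)\le\tfrac12\|\Delta\tilde v\|^2+C,\qquad\|\Delta\tilde v\|^2=\sum_{a\in\mathcal C}\Lambda(T_a)\log\frac1\varepsilon+O(1),\qquad\|\Delta\tilde v+Y_M^*\|\le C.\tag{14}$$

*Lower bound.* Let $\zeta$ be a fixed cutoff, equal to one near $0$ and supported in a small disc $D_a\Subset\Omega$ centered at $0$ in which the above representations hold. The discs $D_a$ are taken disjoint. Define

$$Y:=-\zeta\,\big((R_a/|x|)*\eta_\varepsilon\big)\ \text{ in }D_a,\qquad Y:=0\ \text{ outside }\textstyle\bigcup_aD_a,\qquad u:=-\Delta Y.$$

The convolution is $O(1/\varepsilon)$ for $|x|\le2\varepsilon$, and elsewhere it differs from $R_a/|x|$ by $O(\varepsilon/|x|^2)$. Hence $\|Y-Y_M^*\|\le C$.

Away from the origin, $\Delta(R_a/|x|)=(R_a''+R_a)/|x|^3$. By (12), this is a measure on the three rays with directions $n(\vartheta_i)$, with line densities proportional to $|x|^{-2}$. Let $Z$ be the $\varepsilon$-neighborhood of these rays. Then

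$$|u|\le C_1\varepsilon^{-1}(|x|+\varepsilon)^{-2}\,\mathbf 1_Z+C_1\quad\text{in }D_a,\tag{15}$$

with $C_1$ independent of small $\varepsilon$. For $|x|\le2\varepsilon$, this follows by placing the Laplacian on $\eta_\varepsilon$. The terms containing derivatives of $\zeta$ are bounded because $R_a$ is Lipschitz. We fix $K$ so large that (15) implies $|u|\le c_0M$ for large $M$.

On each ray, the two largest of the numbers $g_i\cdot x$ coincide. By (13), the interval on the right of (5) therefore has length at most $C(\varepsilon+|x|^2)$ on $Z\cap D_a$. Hence $|t-\tilde v(x)|\le C(\varepsilon+|x|^2)$ there for all $t\in I(x)$. On the rest of $D_a$, this difference is bounded. Since

$$\int_0^1\frac{\varepsilon+s^2}{(s+\varepsilon)^2}\,ds\le2,$$

estimate (15) yields

$$\int_\Omega\min_{t\in I(x)}u(x)t\,dx\ge(u,\tilde v)-C=(Y,-\Delta\tilde v)-C.$$

Inserting this into (7), we get

$$e(M)\ge\tfrac12\|y_M-Y\|^2+\tfrac12\|\Delta\tilde v\|^2-\tfrac12\|\Delta\tilde v+Y\|^2-C.$$

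The third term on the right is bounded. Comparison with (14) shows that $\|y_M-Y_M^*\|\le C$ and

$$e(M)=\frac16\sum_{a\in\mathcal C}\Lambda(T_a)\log M+O(1).$$

By (6) with $\lambda=\frac12$, we have $2e(M/2)-e(M)\le\frac12\|y_M\|^2\le e(M)$, so $\frac12\|y_M\|^2$ has the same expansion. Finally, $Y_M^*$ is bounded in $L^1(\Omega)$, hence so is $y_M$, and $J_j(M)=\frac12\|y_M\|^2+O(1)$. $\square$

**Remark 5.3** The lower bound is local. It uses the inclusion (5) and the explicit formula for $\tilde v$ in $D_a$, but not that $\psi_0+k(\xi)$ is a selection. For arbitrary $N$ and arbitrary bounds, it therefore gives $e(M)\ge\frac16\Lambda(T_a)\log M-C$ for each conical point $a$.

## 6 A Classification Result for Unequal Bounds

We now admit arbitrary constants $l_j<0<r_j$ and show that no further generic rates occur.

Call a pair $(A,\tau')$, consisting of a set of players and a number $0<\tau'<d(A)$, a *local game*. Its interval is defined by (2), using only the players in $A$ and the threshold $\tau'$. A player $j\in A$ is *dominant* if $d_j\ge\max\{\tau',d(A)-\tau'\}$. By (2), the value $s_j$ of a dominant player always lies in this interval.

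Reversing all signs replaces $\tau'$ by $d(A)-\tau'$. If nobody is dominant, we may therefore number $A$ so that $d_1\ge d_2\ge\dots$ and assume

$$d(A)-d_1>\tau'>0.\tag{16}$$

Suppose that $Q(\chi(a))=\{t\}$ at some $a\in\bar\Omega$. Put $A:=\{j:\chi_j(a)=t\}$ and $\tau':=\tau-d(\{j:\chi_j(a)>t\})$. Both inequalities in (2) are strict, since otherwise $Q(\chi(a))$ would have positive length. Thus $(A,\tau')$ is a local game, and by the continuity of $Q_\pm$ its interval is $I$ near $a$.

**Lemma 6.1** *Let Assumption 2.1 hold and let $a\in\bar\Omega$. If $Q(\chi(a))$ has positive length, or if the local game at $a$ has a dominant player, then $a$ is regular. Otherwise, $a\in\bar\Sigma\cup\mathcal C$.*

**Proof.** In the first two cases, a multiple of $\rho$ or the potential of the dominant player is a selection near $a$. Otherwise we may assume (16), and $A$ has two or three elements.

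If $|A|=2$, then $d_1\ge d_2>\tau'$, and (3) gives $I=\{\max(\psi_1,\psi_2)\}$ near $a$. The curve $\{\chi_1=\chi_2\}$ has points in $\Omega$ arbitrarily close to $a$, so $a\in\bar\Sigma$. If $|A|=3$, any two players in $A$ have total weight greater than $\tau'$, and (3) gives (5). $\square$

We write $\asymp$ for two-sided bounds with positive constants, valid for large $M$.

**Theorem 6.2** *Under Assumption 2.1, the following statements hold for every player $j$.*

*(a) If $\Sigma\ne\emptyset$, then $J_j(M)\asymp M^{1/3}$.*

*(b) If $\Sigma=\emptyset$ and $\mathcal C\ne\emptyset$, then $J_j(M)\asymp\log M$.*

*(c) If $\Sigma=\mathcal C=\emptyset$, then $J_j(M)$ is bounded.*

**Proof.** By (6), we have $e(\lambda M)-\lambda e(M)\le\frac12\|y_M\|^2\le e(M)$ for $0<\lambda<1$. Taking a small fixed $\lambda$, we see that it suffices to prove the statements for $e(M)$.

(a) The upper bound is Lemma 3.3. For the lower bound, use (10) with a cutoff $\zeta$ localized at one crease point and with $\lambda<\min\{c_0,1\}$. The derivation of (11) is unchanged, and its right-hand side is positive.

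(b) The lower bound is Remark 5.3. By Lemma 6.1, all points outside the finite set $\mathcal C$ are regular. Near $a\in\mathcal C$, say with $\sigma_a=1$, formula (13) gives $I=\psi_0+I_0(\xi)$. Here $\xi$ is a local diffeomorphism, and the interval $I_0(\xi)$ is positively homogeneous of degree one in $\xi$.

A partition of unity provides a smooth selection of $I_0$ on a small circle around $\xi=0$. Let $k$ be its homogeneous extension. Then $\psi_0+k(\xi)$ is a selection near $a$ with Laplacian $O(1/|x-a|)$. Gluing and cutting off as in the proof of Theorem 5.2 gives $e(M)\le C\log M$.

(c) All points are regular. Hence there is a selection $v\in X$, and $e(M)\le\frac12\|\Delta v\|^2$. $\square$

It remains to identify the bounds for which blow-up is impossible.

**Theorem 6.3** *The equilibrium values remain bounded as $M\to\infty$ for every choice of smooth targets if and only if some player $j$ satisfies*

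$$r_j\ge\sum_{i\ne j}|l_i|\qquad\text{and}\qquad|l_j|\ge\sum_{i\ne j}r_i.\tag{17}$$

*Otherwise, all equilibrium values tend to infinity for a nonempty open set of targets satisfying Assumption 2.1.*

**Proof.** Condition (17) says that $j$ is dominant in $(\{1,\dots,N\},\tau)$. In that case $\psi_j$ is a selection, so $\|y_M\|\le\|z_j\|$.

Suppose that nobody is dominant. After reversing signs in (1) if necessary, (16) holds for $(A,\tau')=(\{1,\dots,N\},\tau)$. As long as $|A|\ge4$, remove from $A$ its last player $m$, who has the smallest weight. If $d_m<\tau'$, call $m$ *high* and replace $\tau'$ by $\tau'-d_m$. Otherwise call $m$ *low* and keep $\tau'$. Property (16) is preserved, in the second case because $d_2+d_3\ge2d_m>\tau'$. We end with a local game of two or three players, none of whom is dominant.

Let $\chi_j=1$ for the high players and $\chi_j=-1$ for the low players. For $j\in A$, choose affine functions $\chi_j$ that vanish at a common point of $\Omega$ and have affinely independent gradients. These functions belong to the targets $z_j=-\Delta(\rho\chi_j)$.

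By the implicit function theorem, all nearby targets also have a point with local game $(A,\tau')$. Those satisfying Assumption 2.1 form a nonempty open set. For them, $\Sigma\cup\mathcal C\ne\emptyset$ by Lemma 6.1, and Theorem 6.2 applies. $\square$

For equal bounds, (17) holds only if $N=2$. Hence, for each $N\ge3$, the coefficient in Theorem 4.2 or Theorem 5.2 is positive on a nonempty open set of targets.

**Remark 6.4** Sufficiently small control costs do not change the leading terms. Let $u^\nu$ be an equilibrium for weights $\nu_j\ge0$, with state $y^\nu$, and let $u$ be an equilibrium for zero weights. Adding the variational inequalities of the two games gives

$$\|y^\nu-y_M\|^2\le\sum_j\nu_j(u_j^\nu,u_j-u_j^\nu)\le\tfrac14\sum_j\nu_j\|u_j\|^2\le CM^2\max_j\nu_j.$$

Thus all growth rates and leading coefficients remain valid if $\nu_j=O(M^{-2})$.

## 7 An Explicit Example

We illustrate the parity law on the unit disc with equal bounds. For $j=1,2,3$, let $n_j:=n(2\pi j/3)$ and $z_j:=8\,n_j\cdot x$. Let $z_4:=-5$ and $z_5:=5$. Then $\rho=(1-|x|^2)/4$ and

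$$\chi_j=4\,n_j\cdot x\quad(j\le3),\qquad\chi_4=-5,\qquad\chi_5=5,$$

so Assumption 2.1 holds. We let the first $N$ players take part.

For $N=3$ and $N=5$, the set $\Sigma$ consists of six radii, on which $\beta=\sqrt3\,(1-|x|^2)$. The coefficient in Theorem 4.2 is

$$K_*=3^{11/6}\kappa\int_0^1(1-s^2)^{5/3}ds\approx2.21.$$

For $N=4$, the origin is the only conical point. Its triangle is equilateral with circumradius one. Hence $|T|=3\sqrt3/4$, $\int h^2d\vartheta=\pi+3\sqrt3/4$, and $\Lambda(T)=27/(4\pi+3\sqrt3)$. Table 1 collects the results.

| $N$ | $J_j(M)$ as $M\to\infty$ |
|---|---|
| 2 | $O(1)$ |
| 3 | $(K_*+o(1))\,M^{1/3}$ |
| 4 | $\dfrac{9}{8\pi+6\sqrt3}\log M+O(1)$ |
| 5 | $(K_*+o(1))\,M^{1/3}$ |

Table 1: Equilibrium values for different numbers of players

The fourth player shares nobody's target. Nevertheless, the arrival of this player improves the objectives of the first three by an unbounded factor, and the arrival of the fifth undoes the improvement.

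## 8 Conclusion

Nash equilibria of smooth planar Poisson games with cost-free controls acting on the whole domain were analyzed for large control bounds. For generic targets, the equilibrium values are bounded, logarithmic, or of order $M^{1/3}$, according to the singularities of a weighted median of the target potentials. For equal bounds, the type of blow-up is decided by the parity of the number of players, and the leading coefficients were obtained explicitly. Sharp rates for nongeneric targets, partially overlapping control regions, and the transition to fixed positive control costs remain open.
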